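# A SHORT PROOF OF CONSISTENCY FOR THE GAUSSIAN KERNEL DENSITY ESTIMATOR WITH CRITICAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The critical bandwidth is the smallest one for which a Gaussian kernel density estimate has at most $k$ modes. Coudret, Durrieu and Saracco proved that the resulting estimator converges in probability, in $L_\infty$ and in $L_1$, for smooth compactly supported densities with at most $k$ modes and nondegenerate behavior at the critical points and endpoints. Their proof rests on earlier asymptotics for the number of modes. A short self-contained proof is given here. Rolle's theorem bounds the bandwidth from above, and the one-dimensional central limit theorem bounds it from below. For fixed $k$, the density only has to be continuous, compactly supported and piecewise monotone with at most $k$ modes. One further inequality gives almost sure convergence.

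**Keywords:** Critical bandwidth, Kernel density estimator, Mode, Rule of signs, Total variation

## 1. INTRODUCTION

Kernel estimators depend on a bandwidth, and prior knowledge of the shape of the density offers one way to choose it. Let $X_1,X_2,\ldots$ be independent random variables with density $f$. Write $\varphi$ for the standard normal density and $\varphi_h(x)=h^{-1}\varphi(x/h)$. The Gaussian kernel estimator is

$$\hat f_h(x)=\frac1n\sum_{i=1}^n\varphi_h(x-X_i). \tag{1}$$

If $N(g)$ denotes the number of modes of $g$, the critical bandwidth of Silverman (1981) is

$$h_{crit,k}=\inf\{h>0 : N(\hat f_h)\le k\}. \tag{2}$$

The main result of Coudret et al. (2012), their Theorem 1, states that under regularity assumptions recalled below, $\hat f_{h_{crit,k}}$ converges to $f$ in probability in $L_\infty$ and $L_1$ for every fixed $k\ge N(f)$.

The difficulty is to show that $h_{crit,k}$ tends to zero, but not too quickly. Coudret et al. deduce this from Mammen et al. (1992), who continued the work of Silverman (1983) by deriving an asymptotic formula for the expected number of modes. They then apply theorems of Devroye and Wagner (1980) and Devroye (1987) on random bandwidths. Hall et al. (2004) study the critical bandwidth for other kernels. Further mode counts are due to Mammen (1995) and Geshkovski et al. (2024). The latter paper also reviews the usual method, in which the Kac–Rice formula is applied to a Gaussian approximation of $(\hat f_h',\hat f_h'')$. Consistency under shape-based bandwidth choices is also the subject of Cuevas and González Manteiga (1991) and Futschik and Isogai (2006). We have not had access to these last two texts, and we claim no priority for the weakening of the assumptions.

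Our proof uses none of these results. It replaces the mode counts with two observations.

- For a fixed $h$, a single differential inequality forces $\hat f_h$ to have no more modes than $f$. When $f$ is compactly supported, this inequality passes from $\mathbb E\hat f_h$ to $\hat f_h$ by the law of large numbers. No separate study of the critical points or the endpoints is needed.
- For $h=n^{-2/5}$, the estimate stays bounded while its total variation tends to infinity. It must therefore have many modes.

The tools are classical. The differential operator comes from Laguerre's proof of the rule of signs (see Pólya and Szegő (1976), Part V), which underlies the variation diminishing property of the Gaussian kernel (Schoenberg (1950)). Bounding kernel estimators by the Kolmogorov distance goes back to Nadaraya (1965) and Schuster (1969). What we offer is their combination into a short proof.

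Section 2 gives the assumptions and the statements, and Section 3 compares the two proofs. All arguments are written out in Appendix A.

## 2. CONSISTENCY UNDER A BOUND ON THE NUMBER OF MODES

### 2.1. Assumptions on the density.

Let $\mathcal M_m$ be the class of continuous probability densities $g$ for which there are points

$$-\infty=z_0<z_1<\cdots<z_{2m-1}<z_{2m}=+\infty$$

such that $g$ is nondecreasing on $]z_j,z_{j+1}[$ for even $j$ and nonincreasing there for odd $j$. Such a density is bounded and vanishes at infinity, and its total variation is at most $2m\|g\|_\infty$. Our only assumption is the following.

$(\mathcal A)$ $f\in\mathcal M_m$, and $f$ vanishes outside a bounded interval $[r,s]$.

**Remark 1.** Coudret et al. (2012) make six assumptions, $(\mathcal H1)$–$(\mathcal H6)$. These require $f$ to be uniformly continuous, zero outside $[r,s]$, and positive and $\mathcal C^2$ on $]r,s[$. In that interval it has $2N(f)-1$ critical points, all nondegenerate, which are alternately maxima and minima. Finally, $f'(r+)>0>f'(s-)$. Since $f'$ keeps a constant sign between critical points, these assumptions imply $(\mathcal A)$ with $m=N(f)$.

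### 2.2. Modes of a Gaussian convolution.

The function $\hat f_h'$ is real analytic, positive to the left of the sample and negative to its right. It therefore has finitely many zeros, all in $[\min_i X_i,\max_i X_i]$. Its sign changes are alternately modes and antimodes of $\hat f_h$, beginning and ending with a mode. Consequently,

$$\hat f_h\in\mathcal M_{N(\hat f_h)},\quad\text{and } \hat f_h' \text{ has at least } 2N(\hat f_h)-1 \text{ zeros in } [\min_i X_i,\max_i X_i]. \tag{3}$$

The next statement is the deterministic part of the proof.

**Proposition 1.** *Let $g\in\mathcal M_m$ and $h>0$. There is a linear differential operator $L$ of order $2m$, with polynomial coefficients, such that:*

*(i) $L(g*\varphi_h)>0$ on $\mathbb R$;*

*(ii) if $u$ is a smooth function and $Lu$ has no zero in an interval $I$, then $u'$ has at most $2m-1$ zeros in $I$.*

See Appendix A.1 for the proof.

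For $0<a<b$ we have $\hat f_b=\hat f_a*\varphi_{\sqrt{b^2-a^2}}$. Apply Proposition 1 with $g=\hat f_a$, $m=N(\hat f_a)$, $u=\hat f_b$ and $I=\mathbb R$. In view of (3), this recovers the monotonicity theorem of Silverman (1981):

$$N(\hat f_b)\le N(\hat f_a)\qquad\text{for } 0<a<b. \tag{4}$$

**Remark 2.** Strict local maxima persist under small uniform perturbations, so $N(\hat f_h)>k$ is an open condition on $(h,X_1,\ldots,X_n)$. Together with (4), this shows that $h_{crit,k}$ is measurable and that the infimum in (2) is a minimum whenever it is positive and finite. This is almost surely the case for $n>k$. Indeed, $n$ distinct observations produce $n$ modes for small $h$, while $\hat f_h$ is strictly concave on $[\min_i X_i,\max_i X_i]$ for large $h$.

### 2.3. Asymptotic results.

Let $F$ be the distribution function of $X_1$ and $F_n$ the empirical distribution function. Set

$$D_n=\|F_n-F\|_\infty,\qquad f_h=f*\varphi_h,\qquad b_n=n^{-2/5}.$$

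The exponent is chosen so that $nb_n^2\to\infty$ and $nb_n^3\to0$. For $j\ge0$, an integration by parts gives

$$\hat f_h^{(j)}(x)-f_h^{(j)}(x)=\int\varphi_h^{(j+1)}(x-y)\,(F_n-F)(y)\,dy.$$

Since $\|\varphi'\|_1=\sqrt{2/\pi}<1$, we obtain, for all $h>0$,

$$\|\hat f_h^{(j)}-f_h^{(j)}\|_\infty\le \frac{\|\varphi^{(j+1)}\|_1}{h^{j+1}}\,D_n,\qquad\text{and in particular}\qquad\|\hat f_h-f_h\|_\infty\le \frac{D_n}{h}. \tag{5}$$

We use two standard facts from probability.

- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart (1990)): $\mathbb P(D_n>t)\le2e^{-2nt^2}$ for $t>0$. By the Borel–Cantelli lemma,

$$D_n/b_n\to0\quad\text{almost surely}. \tag{6}$$

- *The central limit theorem for bounded summands* (Billingsley (1995), Theorem 27.2). Suppose that each $S_n$ is a sum of independent variables bounded by 1 in absolute value, and that $\sigma_n^2=\operatorname{Var}S_n\to\infty$. Then the distribution function of $(S_n-\mathbb ES_n)/\sigma_n$ converges to the standard normal one. The convergence is uniform because the limit is continuous.

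The following two propositions bound the critical bandwidth from above and from below.

**Proposition 2.** *Assume $(\mathcal A)$ and fix $h>0$. Almost surely, $N(\hat f_h)\le m$ for all large $n$.*

**Proposition 3.** *If $f$ is bounded and continuous, then $N(\hat f_{b_n})\to\infty$ in probability.*

They are proved in Appendices A.2 and A.3. By Remark 1, the next result contains Theorem 1 of Coudret et al. (2012).

**Theorem 1.** *Assume $(\mathcal A)$ and fix an integer $k\ge m$. For every $\varepsilon>0$, as $n\to\infty$,*

$$\mathbb P\Big(\sup_{t\in\mathbb R}\big|\hat f_{h_{crit,k}}(t)-f(t)\big|>\varepsilon\Big)\to0
\qquad\text{and}\qquad
\mathbb P\Big(\int_{\mathbb R}\big|\hat f_{h_{crit,k}}(t)-f(t)\big|\,dt>\varepsilon\Big)\to0.$$

Appendix A.4 deduces it from the two propositions. The following supplement, proved in Appendix A.5, is not needed for Theorem 1.

**Theorem 2.** *Under the assumptions of Theorem 1, almost surely, $h_{crit,k}\to0$, $h_{crit,k}\ge n^{-2/5}$ for all large $n$, and $\hat f_{h_{crit,k}}\to f$ in $L_\infty$ and in $L_1$.*

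## 3. CONCLUDING REMARKS

The proof of Coudret et al. (2012) counts modes at the two bandwidths $n^{-1/6}$ and $n^{-1/4}$, which requires the analysis of Mammen et al. (1992). Consistency needs much less. For the upper bound, a fixed bandwidth is enough. For the lower bound, one may go down to $n^{-2/5}$, where the noise in $\hat f_h'(x)$ tends to infinity and the value of its mean no longer matters. The same bandwidth is still large enough for the crude bound (5), which holds for all $h$ simultaneously and so needs no theory of random bandwidths.

No derivative of $f$ appears in the argument. Corners, flat pieces and gaps in the support are thus allowed. In exchange, the argument gives no rate at which $h_{crit,k}$ tends to zero, whereas Mammen et al. (1992) obtain one under their smoothness assumptions. It is also specific to the Gaussian kernel, and does not address the separate results of Coudret et al. on the uniform kernel.

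## APPENDIX A. PROOFS

### A.1. Proof of Proposition 1.

Let $z_1,\ldots,z_{2m-1}$ be the points associated with $g$. For $z\in\mathbb R$ and a smooth function $v$, define

$$T_zv(x)=(z-x)v(x)-h^2v'(x)=-h^2e^{-(x-z)^2/2h^2}\,\frac{d}{dx}\Big(e^{(x-z)^2/2h^2}v(x)\Big),$$

and put $Lu=T_{z_1}\cdots T_{z_{2m-1}}u'$.

By the second expression for $T_z$ and Rolle's theorem, $T_zv$ vanishes strictly between any two zeros of $v$. If $u'$ has $2m$ zeros in $I$, then $2m-1$ applications of this fact leave a zero of $Lu$ in $I$. This proves (ii).

By the first expression, with $T_z$ acting on the variable $x$,

$$T_z\varphi_h(x-y)=(z-y)\,\varphi_h(x-y).$$

We have $(g*\varphi_h)'(x)=\int\varphi_h(x-y)\,dg(y)$, where the Stieltjes measure $dg$ is finite. All derivatives of $\varphi_h$ are bounded, so we may differentiate under the integral sign to get

$$L(g*\varphi_h)(x)=\int\varphi_h(x-y)\prod_{i=1}^{2m-1}(z_i-y)\;dg(y).$$

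On $]z_j,z_{j+1}[$, the product has sign $(-1)^j$, and $(-1)^j\,dg$ is a nonnegative measure. Moreover, $dg$ is nonzero and has no atoms, because $g$ is a continuous density. The integral is therefore positive, which proves (i). ∎

### A.2. Proof of Proposition 2.

Let $L$ be given by Proposition 1 for $g=f$. The continuous function $Lf_h$ is at least some $c>0$ on $[r,s]$. The coefficients of $L$ are bounded on $[r,s]$, so (5) gives a constant $C$, independent of $n$, such that

$$L\hat f_h\ge c-CD_n\quad\text{on }[r,s].$$

By (6), almost surely the right-hand side is positive for all large $n$. Then $\hat f_h'$ has at most $2m-1$ zeros in $[r,s]$. This interval almost surely contains the sample, so (3) gives $N(\hat f_h)\le m$. ∎

### A.3. Proof of Proposition 3.

Write $b=b_n$, and let $V_n=\int|\hat f_b'|$ be the total variation of $\hat f_b$. By (3) and (5),

$$V_n\le2N(\hat f_b)\,\|\hat f_b\|_\infty\le2N(\hat f_b)\,\big(\|f\|_\infty+D_n/b\big). \tag{7}$$

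In view of (6), it suffices to show that $V_n\to\infty$ in probability.

Fix $A>0$ and a point $x$ with $f(x)>0$. We have

$$S_n:=nb^2\hat f_b'(x)=\sum_{i=1}^nY_i,\qquad Y_i=\varphi'\Big(\frac{x-X_i}{b}\Big),\qquad |Y_i|\le1.$$

A change of variables and dominated convergence give

$$|\mathbb EY_1|\le b\|f\|_\infty,\qquad \mathbb EY_1^2=b\int\varphi'(t)^2f(x-bt)\,dt\sim b\,f(x)\|\varphi'\|_2^2 .$$

Hence $\sigma_n^2=\operatorname{Var}S_n\sim nb\,f(x)\|\varphi'\|_2^2\to\infty$, and the central limit theorem applies. The event $|\hat f_b'(x)|\le A$ places $(S_n-\mathbb ES_n)/\sigma_n$ in a nonrandom interval of length

$$2Anb^2/\sigma_n=O\big(\sqrt{nb^3}\big)\to0.$$

Since the distribution functions converge uniformly to the normal one, it follows that

$$\mathbb P\big(|\hat f_b'(x)|\le A\big)\to0.$$

Now take a bounded interval $J$, of length $\ell>0$, on which $f>0$. By Fubini's theorem and dominated convergence, the expected Lebesgue measure of $\{x\in J:|\hat f_b'(x)|\le A\}$ tends to zero. By Markov's inequality, this measure is at most $\ell/2$ with probability tending to one, and in that case $V_n\ge A\ell/2$. As $A$ is arbitrary, $V_n\to\infty$ in probability. ∎

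### A.4. Proof of Theorem 1.

Fix $\delta>0$. By Propositions 2 and 3, with probability tending to one,

$$N(\hat f_\delta)\le k<N(\hat f_{b_n}). \tag{8}$$

On this event, (2) and (4) give $b_n\le h_{crit,k}\le\delta$, and then (5) gives

$$\|\hat f_{h_{crit,k}}-f\|_\infty\le \frac{D_n}{b_n}+\sup_{0<h\le\delta}\|f_h-f\|_\infty. \tag{9}$$

The first term tends to zero by (6). The second is nonrandom and tends to zero with $\delta$, because $f$ is uniformly continuous. This proves the first assertion.

The second assertion follows because any density $g$ satisfies

$$\|g-f\|_1=2\int_r^s(f-g)_+\le2(s-r)\,\|g-f\|_\infty. \tag{10}$$

∎

### A.5. Proof of Theorem 2.

We use the bounded differences inequality of McDiarmid (1989), in the way Devroye (1991) applied it to $L_1$ errors. It states that if a function $V$ of $n$ independent variables changes by at most $c$ when one variable is changed, then

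$$\mathbb P(|V-\mathbb EV|\ge t)\le2e^{-2t^2/(nc^2)}\qquad\text{for } t>0.$$

Changing one observation changes $V_n$ by at most $2\|\varphi_{b_n}'\|_1/n\le2/(nb_n)$. Therefore

$$\mathbb P(|V_n-\mathbb EV_n|\ge1)\le2\exp(-n^{1/5}/2),$$

which is summable. Since $V_n\ge0$ tends to infinity in probability, $\mathbb EV_n\to\infty$. The Borel–Cantelli lemma now gives $V_n\to\infty$ almost surely. By (6) and (7), $N(\hat f_{b_n})\to\infty$ almost surely.

Together with Proposition 2, this shows that almost surely, for every rational $\delta>0$, (8) holds for all large $n$. So do $b_n\le h_{crit,k}\le\delta$ and (9). Letting $n\to\infty$ and then $\delta\to0$, and using (10), proves all the assertions. ∎
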